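# Learning-Augmented Sketches of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second order methods are often accelerated by replacing a tall $n\times d$ matrix $A$ with a sketch $SA$. This is cheapest when $S$ has one nonzero entry per column. Li, Lin and Woodruff showed that such a sketch can be shortened using a prediction of the rows of large leverage score. Their sketch stores every predicted row, and there can be $d^2/\epsilon$ of them. We show that these rows can be compressed as well, given rough predictions of their scores. With upper bounds on the scores that sum to $O(d)$, a sketch with a single $\pm1$ per column and
$$O\left(\frac d{\epsilon^2}+\frac{d\log(1/\delta)}{\epsilon\log(2+\epsilon d)}\right)$$
rows is a subspace embedding with distortion $\epsilon$ and failure probability $\delta\ge e^{-d}$. For $\delta=1/\mathrm{poly}(d)$ this is $O(d/\epsilon^2)$, the size of a Gaussian sketch, and a factor $\log d$ less than leverage score sampling needs. We prove a matching lower bound in all three parameters. The sketch repeatedly adds random pairs of rows of similar predicted score.

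## 1 Introduction

Many optimization algorithms spend most of their time on linear systems in a Hessian $A^\top A$, where $A\in\mathbb R^{n\times d}$ and $n\gg d$. The iterative Hessian sketch [PW16] and sketch-based preconditioning [BPSW21] work with a short matrix $SA$ instead. Both converge quickly if $S$ is a subspace embedding, that is, if it nearly preserves the length of every vector in the column space of $A$.

The cost depends on the number of rows of $S$ and on its sparsity. A Gaussian matrix needs only $O(d/\epsilon^2)$ rows, but it is dense. Count-Sketch has one nonzero per column and is applied in $O(\mathrm{nnz}(A))$ time, but it uses $O(d^2/(\epsilon^2\delta))$ rows [CW17, NN13]. Following progress in [CDDR24, CDD25], Heidary [Hei26] recently proved the conjecture of Nelson and Nguyen that $O((d+\log(1/\delta))/\epsilon^2)$ rows and $O(\log(d/\delta)/\epsilon)$ nonzeros per column suffice. A sketch that knows nothing about $A$ cannot combine $O(d)$ rows with constant sparsity [NN14].

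**Learned Sketching.** When similar matrices are seen repeatedly, one can try to predict their important rows. Li, Lin and Woodruff [LLW21] assume an oracle that returns a set $I$ containing all rows of leverage score at least $\epsilon/d$. They keep those rows and apply Count-Sketch to the others. Under some conditions on $d$ and $\delta$, their main theorem gives an embedding with
$$|I|+O\big(d\epsilon^{-2}(\mathrm{polylog}(1/\epsilon)+\log(1/\delta))\big)\tag{1}$$
rows. The proof adapts the analysis of Bourgain, Dirksen and Nelson [BDN15]. Cartis, Fiala and Shao [CFS21] removed the logarithms from the size of Count-Sketch when all scores are below roughly $\epsilon/d^2$.

A better analysis of Count-Sketch still leaves the term $|I|$. If the scores themselves are approximately known, one can sample $O(d\log(d/\delta)/\epsilon^2)$ rows [SS11], where coupon collecting forces the logarithm. Leverage score sparsified (LESS) embeddings [CDDR24, CDD25] avoid this logarithm by putting more nonzeros in the columns of larger score. Batson, Spielman and Srivastava [BSS12] select $O(d/\epsilon^2)$ reweighted rows, but their selection is computed from all of $A$ and cannot be prepared from a prediction.

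This leaves two questions. (1) *Do predicted scores suffice to obtain the size of a Gaussian sketch and the sparsity of Count-Sketch together, for every matrix?* (2) *How must the size of such a sketch depend on the failure probability?*

**Our Contributions.** We answer both questions. Let
$$\Gamma=\frac1{\epsilon^2}+\frac{\log(1/\delta)}{\epsilon\log(2+\epsilon d)}.\tag{2}$$
Given upper bounds on the scores with sum $O(d)$, Theorem 3.1 constructs a sketch with one $\pm1$ per column and $O(d\Gamma)$ rows in total. It makes no assumption on the number of heavy rows. Theorem 3.4 shows that $\Omega(d\Gamma)$ rows are necessary, however the positions and values of the nonzeros are chosen. The table compares the bounds for $\delta=1/\mathrm{poly}(d)$, omitting constants.

| Sketch | Side information | Nonzeros per column | Rows |
|---|---|---|---|
| Count-Sketch [NN13] | none | $1$ | $d^2/(\epsilon^2\delta)$ |
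| SparseStack [Hei26] | none | $\log(d)/\epsilon$ | $d/\epsilon^2$ |
| [LLW21] | heavy set $I$ | $1$ | $\lvert I\rvert+d\,\mathrm{polylog}(d/\epsilon)/\epsilon^2$ |
| Sampling [SS11] | scores | at most $1$ | $d\log(d)/\epsilon^2$ |
| LESS [CDD25] | scores | up to $\mathrm{polylog}(d/\epsilon)/\epsilon$ | $d/\epsilon^2$ |
| **This paper** | scores | $1$ | $d/\epsilon^2$ |

For constant $\epsilon$, the usual choice in second order methods, we obtain $O(d)$ rows. The best earlier bound we know with this sparsity and side information is $O(d\log d)$. Our theorem also accepts the weaker oracle of [LLW21], and then replaces (1) by $|I|+O(d/\epsilon^2)$.

The main new ingredient is a bound on one round of random merging. If all rows have score at most $\eta^2$, then adding them in random signed pairs causes distortion $O(\eta)$, with no logarithmic factor (Lemma 3.3). Over successive rounds the errors form a geometric series, as in other halving arguments for sparsification [RR20].

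Several ideas come from earlier work. Buckets of equal size were proposed in [CZM20], with a Johnson–Lindenstrauss guarantee. Our lemma uses the light and heavy pairs of Kahn and Szemerédi [FKS89]. Tikhomirov [Tik26] applied that method to subspaces by counting level sets, and bounded the largest singular value of a sparse sketch with $O(d(\log\log d)^2)$ rows. We count level sets differently, using a multiscale form of the perceptron covering argument of Zhang [Zha02]. Our treatment of the rows of very small score (Lemma B.1) adapts the operator method of [Hei26].

## 2 Preliminaries

**Notation.** Logarithms are natural unless a base is shown. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\mathrm{Id}$ is the identity. By concavity,
$$\log(2+st)\ge s\log(2+t)\qquad(0\le s\le1,\ t\ge0).\tag{3}$$

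**Leverage Scores.** We assume that $A\in\mathbb R^{n\times d}$ has full column rank. Let the columns of $U$ be an orthonormal basis of its column space, and let $u_i^\top$ be the rows of $U$. The leverage scores are $\tau_i(A)=\|u_i\|^2$. They sum to $d$.

**Subspace Embeddings.** We call $S$ an *$\epsilon$-embedding* for $A$ if $|\|Sx\|^2-\|x\|^2|\le\epsilon\|x\|^2$ for all $x$ in the column space of $A$. Equivalently, $\|U^\top S^\top SU-\mathrm{Id}\|\le\epsilon$.

**Count-Sketch.** A Count-Sketch with $m$ rows has independent columns, each uniform on $\{\pm e_1,\dots,\pm e_m\}$.

**Random Pairings.** For even $N$, a *random pairing* is a uniformly random perfect matching $\mathcal M$ of $[N]$ with independent uniform signs $\sigma_{ij}$ on its edges. Its matrix $M$ has $M_{ij}=M_{ji}=\sigma_{ij}$ for $\{i,j\}\in\mathcal M$ and zeros elsewhere. To *merge* a matrix $V$ with rows $v_1,\dots,v_N$ is to replace them by the $N/2$ rows $v_i+\sigma_{ij}v_j$, where $\{i,j\}\in\mathcal M$ and $i<j$. This changes the Gram matrix from $V^\top V$ to $V^\top V+V^\top MV$.

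**Probabilistic Tools.** We use two standard facts about independent uniform signs $\sigma$.

- If $\Phi$ is convex and $\Lambda$-Lipschitz, then $\Pr[\Phi(\sigma)>\mathbb E\Phi+\Lambda\sqrt{8h}]\le e^{-h}$ for $h>0$ [BLM13, Theorem 6.10].
- If $f$ is a polynomial of degree at most $2$, then $\mathbb Ef(\sigma)^4\le81(\mathbb Ef(\sigma)^2)^2$ [OD14, Chapter 9].

## 3 Learning-Augmented Subspace Embeddings

### 3.1 Choosing the Positions from Predicted Scores

Fix $\epsilon\in(0,1/2]$ and $\delta\in[e^{-d},1/2]$, and let
$$\nu=\frac{c_0\,\epsilon}{\log^2(2d/\delta)},$$
where $c_0$ is a small absolute constant. A prediction is a vector $w\in[0,1]^n$. It is *valid* for $A$ if $\tau_i(A)\le\max\{w_i,\nu\}$ for all $i$. Thus the oracle may overestimate any score and may ignore all scores below $\nu$. Write $I=\{i:w_i>\nu\}$. The following is our main theorem, proved in Appendix B.

**Theorem 3.1.** *Given $w,d,\epsilon,\delta$, Algorithm 1 draws a matrix $S$ with exactly one nonzero per column, equal to $\pm1$, and with at most*
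$$\min\left\{O\Big(d\Gamma+\sum_{i=1}^n\min\{1,\Gamma w_i\}\Big),\ \ |I|+O\Big(\frac d{\epsilon^2}\Big)\right\}$$
*rows. For every $A$ for which $w$ is valid, $S$ is an $\epsilon$-embedding with probability at least $1-\delta$.*

> **Algorithm 1: Sketch from predicted scores.** Here $c_1$ is a small absolute constant and $C_0$ a large one. We describe $S$ by its action on the rows of the input.
>
> 1. Apply a Count-Sketch with $\lceil C_0d/\epsilon^2\rceil$ rows to the rows outside $I$.
> 2. Let $\theta_j=c_12^{-j}/\Gamma$. Keep the rows in $I_0=\{i\in I:w_i>\theta_1\}$ unchanged.
> 3. For $j\ge1$ let $I_j=\{i\in I:\theta_{j+1}<w_i\le\theta_j\}$. Let $J$ be the last $j\ge1$ with $I_j\ne\emptyset$, or $0$ if there is none. Put $D=d+\sum_{i\in I\setminus I_0}w_i$ and $n_j=D/\theta_j$.
> 4. Start with an empty pool. For $j=J,J-1,\dots,1$:
>    - Form a list $F_j$ from the rows in $I_j$ and $\lceil n_j/J\rceil$ zero rows ($\lceil n_J\rceil$ zero rows if $j=J$). Add one more zero row if the list and the pool have odd total size.
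>    - Permute $F_j$ uniformly at random, give its rows independent random signs, and append it to the pool.
>    - Merge the pool using an independent random pairing.
> 5. Stack the results of steps 1, 2 and 4. Delete any zero rows of the resulting $S$.

The algorithm never reads $A$, so $S$ can be drawn in advance and then applied in $O(\mathrm{nnz}(A))$ time. An overestimate, however large, adds only $O(1)$ to the bound on the number of rows. Since (3) gives $\log(2+d)\le\log(2+\epsilon d)/\epsilon$, we obtain the following corollary.

**Corollary 3.2.** *If $w$ is valid and $\sum_iw_i=O(d)$, then $O(d\Gamma)$ rows suffice. If also $\delta\ge d^{-O(1)}$, then $O(d/\epsilon^2)$ rows suffice.*

The main theorem of [LLW21] assumes, in particular, that $\delta\le1/d$ and $d\ge C\epsilon^{-1}\log^2(1/\delta)$. For large $C$ these conditions imply $\delta\ge e^{-d}$ and $\epsilon/d\le\nu$. The indicator vector of their set is therefore a valid prediction, and Theorem 3.1 improves (1) to $|I|+O(d/\epsilon^2)$.

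Removing $|I|$ takes only a little more information. Suppose that for a threshold $t$, an oracle returns all rows of score at least $t$ and only rows of score $\Omega(t)$. Query it at $t=\nu,2\nu,4\nu,\dots$, stopping at the first $t\ge1/\Gamma$. This takes $O(1+\log\log(2d/\delta))$ queries. Set $w_i=1$ if the last query returns $i$. Otherwise let $w_i$ be twice the largest threshold that returns $i$, or $0$ if none does. Then $w$ is valid and $\min\{1,\Gamma w_i\}=O(\Gamma\tau_i(A))$, so the sketch has $O(d\Gamma)$ rows.

The analysis of step 4 rests on the next lemma, proved in Appendix A.

**Lemma 3.3.** *Let $N$ be even and $\eta\in(0,1)$. Let $U\in\mathbb R^{N\times d}$ satisfy $\|U\|\le1$ and have rows of norm at most $\eta$. Put $\Delta=N\eta^2$, and suppose that $d\le\Delta$ and $1\le L\le\Delta$. With probability at least $1-7e^{-L}$, the matrix $M$ of a random pairing satisfies*
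$$\|U^\top MU\|\lesssim\eta+\frac{\eta^2L}{\log(2+\eta\Delta)}.$$

For intuition, let the columns of $U$ be the normalized indicators of $d$ disjoint blocks of size $k$. Then $kU^\top MU$ is the signed adjacency matrix of a random $k$-regular multigraph, which typically has norm $O(\sqrt k)$ even for constant $k$. The lemma extends this behavior to every subspace.

### 3.2 A Matching Lower Bound

One might hope to save more rows by also optimizing the nonzero values, as the experiments of [LLW21] do. If only approximate scores are known, this gains at most a constant factor in the worst case. The proof is in Appendix C.

**Theorem 3.4.** *Let $0<\epsilon\le1/16$ and $e^{-d}\le\delta\le1/400$. There are $n$ and $w\in[0,1]^n$ with $\sum_iw_i=3d$ for which the following holds. Let $S$ be a random real $m\times n$ matrix with at most one nonzero per column. Suppose that for each $A$ with $w_i/9\le\tau_i(A)\le w_i$ for all $i$, the matrix $S$ is an $\epsilon$-embedding with probability at least $1-\delta$. Then $m=\Omega(d\Gamma)$.*

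## 4 Hessian Sketch and Hessian Regression

Let $x^*$ minimize $\|Ax-b\|$ over a nonempty closed convex set $\mathcal C$. The iterative Hessian sketch computes
$$x_{t+1}=\arg\min_{x\in\mathcal C}\Big\{\tfrac12\|SA(x-x_t)\|^2-\langle A^\top(b-Ax_t),x-x_t\rangle\Big\}.$$
The solver of [BPSW21] for $A^\top Az=y$ instead factors $SA=QR$ and preconditions with $R^{-1}$. The standard analyses give the following consequence of Theorem 3.1.

**Corollary 4.1.** *Let $w$ be valid for $A$ with $\sum_iw_i=O(d)$, and let $S$ be the sketch with $O(d\Gamma)$ rows from Algorithm 1. With probability at least $1-\delta$,*
$$\|A(x_t-x^*)\|\le\Big(\frac\epsilon{1-\epsilon}\Big)^t\|A(x_0-x^*)\|\quad\text{for all }t,$$
*and $AR^{-1}$ has condition number at most $\sqrt{(1+\epsilon)/(1-\epsilon)}$.*

*Proof.* Suppose that $S$ is an $\epsilon$-embedding, and let $r_t=A(x_t-x^*)$. As in [PW16], adding the optimality conditions for $x_{t+1}$ and $x^*$ gives $\|Sr_{t+1}\|^2\le r_{t+1}^\top(S^\top S-\mathrm{Id})r_t$. Hence $(1-\epsilon)\|r_{t+1}\|\le\epsilon\|r_t\|$. The second claim follows from $\|SAR^{-1}z\|=\|z\|$. ∎

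## 5 Conclusion

Rough predictions of the leverage scores give a sketch with the sparsity of Count-Sketch and the size of a Gaussian sketch. For $\delta\ge e^{-d}$, the optimal number of rows in this model is $\Theta(d\Gamma)$. We have not optimized the constants or tested the construction experimentally. Smaller failure probabilities and pairings of limited independence are left open.

## A Proof of Lemma 3.3

We begin with three tail bounds. Below, $\sum_{\mathcal M}$ runs over the edges of the matching and $\sum_{\rm all}$ over all unordered pairs in $[N]$. We write $\#(W,W')$ for the number of edges of $\mathcal M$ with one end in $W$ and the other in $W'$.

**Lemma A.1.** *Fix $b,h,\lambda>0$, numbers $|g_{ij}|\le b$ indexed by unordered pairs, and sets $W,W'\subseteq[N]$. Inequality (a) fails with probability at most $2e^{-h}$, and each of (b) and (c) with probability at most $e^{-h}$.*

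(a) $\big|\sum_{\mathcal M}\sigma_{ij}g_{ij}\big|\le\frac6{Nb}\sum_{\rm all}g_{ij}^2+bh$.

(b) $\sum_{\mathcal M}g_{ij}^2\le\frac{12}N\sum_{\rm all}g_{ij}^2+b^2h$.

(c) $\lambda\,\#(W,W')\le6e^\lambda|W||W'|/N+h$.

*Proof.* Any $t$ disjoint pairs all lie in $\mathcal M$ with probability $1/((N-1)(N-3)\cdots(N-2t+1))$. The geometric mean of these $t$ factors is at least $((N-1)!!)^{2/N}\ge((N/2)!)^{2/N}\ge N/6$. Expanding the product therefore shows that, for $f_{ij}\ge0$,
$$\mathbb E\prod_{\mathcal M}(1+f_{ij})\le\exp\Big(\frac6N\sum_{\rm all}f_{ij}\Big).$$
Now apply Markov's inequality. For (a), average over the signs and take $f_{ij}=\cosh(g_{ij}/b)-1\le g_{ij}^2/b^2$. For (b), take $f_{ij}=\exp(g_{ij}^2/b^2)-1\le2g_{ij}^2/b^2$. For (c), take $f_{ij}=e^\lambda-1$ on the pairs joining $W$ to $W'$, and $0$ elsewhere. ∎

*Proof of Lemma 3.3.* Put $\zeta=\eta^2L/\log(2+\eta\Delta)$. Let $\mathcal N$ be a $1/4$-net of the unit sphere of $\mathbb R^d$ with $|\mathcal N|\le9^d$. Then
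$$\|U^\top MU\|\le2\max_{z\in\mathcal N}|z^\top U^\top MUz|,\qquad|\mathcal N|e^{-4\Delta}\le e^{-L}.$$
We show that the maximum is $O(\eta+\zeta)$.

**Step 1: Encoding a vector.** Let $t_r=2^r/\sqrt N$ for integers $r\ge0$. Let $R$ be the least $r$ with $t_r\ge\eta$, so that $R\lesssim\log(2+\Delta)$. Let $p=\lceil\frac14\log_2(1/\eta)\rceil\ge1$, so that $\eta^{-1/4}\le2^p\le2\eta^{-1/4}$.

Given $z\in\mathcal N$, start from $y=z$ and run phases $r=R-1,\dots,p$. There are no phases if $p\ge R$. In phase $r$, as long as some row satisfies $|u_i^\top y|>t_r$, take the first such row and update
$$y\leftarrow y-\mathrm{sign}(u_i^\top y)\frac{t_r}{\eta^2}u_i.$$
Each update lowers $\|y\|^2$ by at least $2t_r^2/\eta^2-t_r^2/\eta^2=4^r/\Delta$.

Let $k_r$ be the number of updates in phase $r$, with $k_r=0$ if there is no such phase. Let $z_r$ be the sum of the vectors subtracted in all phases $s\ge r$. Thus $z_r=0$ for $r\ge R$ and $z_r=z_p$ for $r\le p$. We have
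$$\sum_r4^rk_r\le\Delta,\qquad\|z-z_r\|\le1,\qquad\|U(z-z_r)\|_\infty\le t_r\quad(r\ge p).\tag{4}$$

An *$r$-code* is any array of nonnegative integers indexed by a phase $s\ge r$, a row and a sign. We read its entries as numbers of updates, so it determines $k_s$ and $z_s$ for all $s\ge r$. Define its cost by
$$H_r=5\Delta8^{-r}+8\sum_{s\ge r}sk_s.$$
For $s\ge p$ we have $e^{-8s}\le2^{-8p}8^{-s}\le\eta^28^{-s}$. Using $(1-a)^{-1}\le e^{2a}$ for $0\le a\le1/2$, we obtain
$$\sum_{r\text{-codes}}e^{-H_r}\le e^{-5\Delta8^{-r}}\prod_{s\ge\max(r,p)}(1-e^{-8s})^{-2N}\le\exp\Big(-5\Delta8^{-r}+4\Delta\sum_{s\ge r}8^{-s}\Big)\le1.\tag{5}$$
For the codes produced by any one $z$, the bound (4) and $\sum_{r\le s}4^r/(r+1)\lesssim4^s/(s+1)$ give
$$\sum_{r\ge0}\frac{4^rH_r}{r+1}\lesssim\Delta.\tag{6}$$

Set $x=Uz_p$, $x'=Uz_{2p}$, $v=U(z-z_p)$ and $v'=2U(z-z_{2p})-v$. These vectors do not depend on the pairing. Since $Uz=x+v$ and $2x+v=2x'+v'$,
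$$z^\top U^\top MUz=x^\top Mx+v'^\top Mv+2x'^\top Mv.\tag{7}$$
By (4),
$$\|x\|,\|x'\|\le2,\quad\|x'\|_\infty\le2\eta,\quad\|v\|\le1,\quad\|v\|_\infty\le t_p,\quad\|v'\|\le3,\quad\|v'\|_\infty\le3t_{2p}.$$
For vectors $a,b$, write $g_{ij}(a,b)=a_ib_j+a_jb_i$. Then $a^\top Mb=\sum_{\mathcal M}\sigma_{ij}g_{ij}(a,b)$, and
$$|g_{ij}|\le2\|a\|_\infty\|b\|_\infty,\qquad\sum_{\rm all}g_{ij}^2\le2\|a\|^2\|b\|^2,\qquad\sum_{\mathcal M}g_{ij}^2\le2\|a\|^2\|b\|_\infty^2.\tag{8}$$

**Step 2: Light pairs and the term $v'^\top Mv$.** Call a pair *light* if $|x_ix_j|\le25/(N\eta)$, and *heavy* otherwise. Consider the two arrays $x_ix_j\mathbf 1[\{i,j\}\text{ is light}]$ and $g_{ij}(v',v)$. Since $6t_{2p}t_p=6\cdot8^p/N\le48/(N\eta)$, both are bounded by $b=48/(N\eta)$. Both have sum of squares at most $18$.

Apply Lemma A.1(a) with $h=4\Delta$. Except with probability $4e^{-L}$, both $v'^\top Mv$ and the light part of $x^\top Mx$ are $O(\eta)$ for all $z\in\mathcal N$.

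**Step 3: Heavy pairs.** Define $W_r=\{i:|u_i^\top z_r|>3t_r\}$. By (4), $\|x-Uz_r\|_\infty\le2t_r$ for all $r\ge0$. Hence
$$\{i:|x_i|>5t_r\}\subseteq W_r\subseteq\{i:|x_i|>t_r\}.$$
In particular, $\alpha_r=t_r^2|W_r|$ satisfies $\sum_r\alpha_r\le\frac43\|x\|^2\le6$.

Label each heavy edge of $\mathcal M$ so that $|x_i|\ge|x_j|$. The edges with $|x_j|\le\eta|x_i|$ contribute at most $\eta\|x\|^2\le4\eta$ to $\sum|x_ix_j|$. Every other heavy edge has $x_j^2>\eta|x_ix_j|>25/N$. So there are $s\ge r\ge0$ with $|x_i|\in(5t_s,10t_s]$ and $|x_j|\in(5t_r,10t_r]$. Then $i\in W_s$, $j\in W_r$, $s<R$, and
$$q:=4\eta Nt_st_r>1,\qquad\rho:=\frac{\eta t_s}{2t_r}<1.$$
Call $(s,r)$ *admissible* if $0\le r\le s<R$ and these two inequalities hold. It remains to bound $\sum t_st_r\#(W_s,W_r)$ over admissible pairs.

Let $\lambda=1+\frac12\log q\ge1$. An $r$-code determines both $W_s$ and $W_r$, and there are at most $R^2\le e^R$ admissible pairs. Apply Lemma A.1(c) with $h=H_r+L+R$ and sum the failure probabilities using (5). Except with probability $e^{-L}$, all admissible pairs and all codes satisfy
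$$\#(W_s,W_r)\le\frac{6e\sqrt q\,|W_s||W_r|}N+\frac{H_r}\lambda+\frac{L+R}\lambda.$$
We multiply by $t_st_r$ and sum the three terms separately.

The first term becomes $24e\,\eta\,\alpha_s\alpha_rq^{-1/2}$. For fixed $s$, the values of $q$ exceed $1$ and double with $r$. The sum is therefore $O(\eta\sum_s\alpha_s)=O(\eta)$.

For the second term, $q/\rho=8\cdot4^r$ gives
$$r+1\le\log q+\log(1/\rho)\le\lambda(2+\log(1/\rho)).$$
Also $t_st_r=2\rho4^r/(\eta N)$. For fixed $r$, the values of $\rho$ are below $1$ and double with $s$. Thus, by (6),
$$\sum_{s,r}\frac{t_st_rH_r}\lambda\le\frac2{\eta N}\sum_r\frac{4^rH_r}{r+1}\sum_s\rho\Big(2+\log\frac1\rho\Big)\lesssim\frac\Delta{\eta N}=\eta.$$

For the third term, we may assume that an admissible pair exists. Since $t_s,t_r<\eta$, we have $4\eta\Delta>q>1$. Hence $\bar\lambda:=1+\frac12\log(4\eta\Delta)\gtrsim\log(2+\eta\Delta)$. Moreover,
$$\bar\lambda=\lambda+\log\frac\eta{\sqrt{t_st_r}}\le\frac{\lambda\eta}{\sqrt{t_st_r}}.$$
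It follows that
$$(L+R)\sum_{s,r}\frac{t_st_r}\lambda\le\frac{(L+R)\eta}{\bar\lambda}\Big(\sum_{s<R}\sqrt{t_s}\Big)^2\lesssim\frac{(L+R)\eta^2}{\log(2+\eta\Delta)}\lesssim\zeta+\eta,$$
where the last step uses (3). With Step 2, this proves $|x^\top Mx|\lesssim\eta+\zeta$.

**Step 4: The term $x'^\top Mv$.** Apply (8) and Lemma A.1(b) with $b=4\eta t_p$ and $h=4\Delta$. Except with probability $e^{-L}$, every $z\in\mathcal N$ satisfies
$$\sum_{\mathcal M}g_{ij}(x',v)^2\le\Lambda^2:=\min\Big\{8t_p^2,\ \frac{96}N+64\eta^2t_p^2\Delta\Big\}.\tag{9}$$
Condition on $\mathcal M$. For each $2p$-code produced by a point of $\mathcal N$, with its vector $x'$, define
$$\Phi(\sigma)=\sup\Big\{|x'^\top MUy|:\ \|y\|\le1,\ \sum_{\mathcal M}g_{ij}(x',Uy)^2\le\Lambda^2\Big\}.$$
The constraint on $y$ does not involve the signs, so $\Phi$ is convex and $\Lambda$-Lipschitz. Its mean satisfies
$$\mathbb E_\sigma\Phi\le\mathbb E_\sigma\|U^\top Mx'\|\le\Big(\sum_{\mathcal M}\|x_i'u_j+x_j'u_i\|^2\Big)^{1/2}\le\sqrt2\,\eta\|x'\|\le3\eta.$$
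By convex concentration and (5), except with probability $e^{-L}$, all these codes satisfy
$$\Phi\le3\eta+\Lambda\sqrt{8(H_{2p}+L)}.$$
When (9) holds, this also bounds $|x'^\top Mv|$.

By (6),
$$\Lambda^2H_{2p}\lesssim\frac{4^p}N\cdot\frac{(2p+1)\Delta}{4^{2p}}\lesssim\eta^2.$$
Next, $t_p^2\le4\eta^{3/2}/\Delta$. Bounding a minimum by a geometric mean gives
$$\min\{1/\Delta,\eta^2\}\le\eta^{3/2}\min\{1,(\eta\Delta)^{-1/2}\}\lesssim\frac{\eta^{3/2}}{\log(2+\eta\Delta)}.$$
Therefore
$$\Lambda^2L\lesssim\frac LN+\eta^{3/2}L\min\{1/\Delta,\eta^2\}\lesssim\eta^2+\eta\zeta,$$
and so $|x'^\top Mv|\lesssim\eta+\zeta$.

All three terms of (7) are now bounded. The failure probabilities add up to at most $7e^{-L}$. ∎

## B Proof of Theorem 3.1

We first prove two lemmas. One handles the rows outside $I$, and the other controls the lengths of the merged rows.

**Lemma B.1.** *Let $U$ have $d$ columns, $\|U\|\le1$, and rows with $\|u_i\|^2\le\nu$. Let $S$ be a Count-Sketch with $m\ge C_0d/\epsilon^2$ rows. For suitable $c_0$ and $C_0$, the matrix $X=U^\top(S^\top S-\mathrm{Id})U$ satisfies $\Pr[\|X\|>\epsilon/2]\le\delta/2$.*

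*Proof.* Following the approach of [Hei26], we bound multiplication by $X$ on functions of low degree. Let $s_i=(s_{ik})_{k\le m}$ be the columns of $S$. For scalar or vector functions of these columns, use the inner product $\langle f,g\rangle=\mathbb Ef^\top g$ and its norm.

Let $E_i$ average over $s_i$, and let $Q_i=1-E_i$. Every $f$ is the orthogonal sum of its components $f_T=\prod_{i\in T}Q_i\prod_{i\notin T}E_if$. It has *degree at most $\ell$* if $f_T=0$ whenever $|T|>\ell$. In that case $\sum_i\|Q_if\|^2\le\ell\|f\|^2$.

Define $a_{ik}f=E_i[s_{ik}f]$ and $b_{ik}f=Q_i[s_{ik}Q_if]$. Then $a_{ik}^*f=s_{ik}E_if$, the operator $b_{ik}$ is self-adjoint, and multiplication by $s_{ik}$ equals $a_{ik}^*+a_{ik}+b_{ik}$. Operators with different $i$ commute, and neither $a_{ik}$ nor $b_{ik}$ raises the degree. Since $\mathbb Es_{ik}s_{ik'}=\mathbf 1[k=k']/m$ and $\sum_ks_{ik}^2=1$,
$$a_{ik}a_{ik'}^*=\mathbf 1[k=k']E_i/m,\qquad\sum_ka_{ik}b_{ik}=0.$$
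Bessel's inequality gives $\sum_k\|a_{ik}f\|^2\le\|Q_if\|^2/m$, and also $\sum_k\|b_{ik}f\|^2\le\|Q_if\|^2$. Hence, for $f$ of degree at most $\ell$,
$$\sum_{i,k}\|a_{ik}f\|^2\le\frac\ell m\|f\|^2,\qquad\sum_{i,k}\|b_{ik}f\|^2\le\ell\|f\|^2.\tag{10}$$

Put $\alpha=\sqrt{(d+\ell)/m}$ and $\beta=\ell\sqrt\nu$, and assume $\alpha,\beta\le1$. Let $f$ be $\mathbb R^d$-valued, of norm $1$ and degree at most $\ell$. Then $SUf=g^++g^-+g^0$, where
$$g_k^+=\sum_ia_{ik}^*u_i^\top f,\qquad g_k^-=\sum_ia_{ik}u_i^\top f,\qquad g_k^0=\sum_ib_{ik}u_i^\top f.$$
We need four estimates.

*(i)* In $\|g^+\|^2$, the terms with equal indices sum to $\|Uf\|^2-\sum_i\|u_i^\top Q_if\|^2$. The others sum to $\sum_{i\ne j,k}\langle u_i^\top a_{jk}f,u_j^\top a_{ik}f\rangle$. By Cauchy–Schwarz, $\|U\|\le1$ and (10), this has absolute value at most $\ell/m$. Thus $|\|g^+\|^2-\|Uf\|^2|\le\alpha^2+\beta^2$.

*(ii)* The operator $b_{ik}$ preserves the index $T$ of a component and kills it unless $i\in T$. So $\|g_T^0\|\le|T|\sqrt\nu\|f_T\|$, and $\|g^0\|\le\beta$.

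*(iii)* In $\langle g^+,g^0\rangle$, the terms with equal indices sum to zero. By Cauchy–Schwarz and (10),
$$|\langle g^+,g^0\rangle|=\Big|\sum_{i\ne j,k}\langle u_i^\top b_{jk}f,\ u_j^\top Q_ja_{ik}f\rangle\Big|\le\sqrt\ell\cdot\sqrt{\nu\ell\cdot\ell/m}\le\alpha\beta.$$

*(iv)* We have $\|g^-\|^2=\langle f,h\rangle\le\|h\|$, where $h=\sum_{i,k}u_ia_{ik}^*g_k^-$. With $P=UU^\top$,
$$\|h\|^2=\frac1m\sum_iP_{ii}\|E_ig^-\|^2+\sum_{k,k'}\sum_{i\ne j}P_{ij}\langle a_{jk'}g_k^-,a_{ik}g_{k'}^-\rangle\le\frac{d+\ell}m\|g^-\|^2.$$
Here we used $\mathrm{tr}\,P\le d$, $\|P-\mathrm{diag}\,P\|\le1$ and (10). Hence $\|g^-\|\le\alpha$.

Together these give
$$|\langle f,Xf\rangle|=\big|\|SUf\|^2-\|Uf\|^2\big|\le10(\alpha+\beta^2).$$
The compression of $X$ to degree at most $\ell$ is self-adjoint, so its norm obeys the same bound.

Take $p=\lceil\log(2d/\delta)\rceil\le2d$ and $\ell=2p$. For small $c_0$ and large $C_0$, we have $10(\alpha+\beta^2)\le\epsilon/6$. Each $X^te_i$ has degree at most $2t$, so
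$$\mathbb E\,\mathrm{tr}X^{2p}=\sum_{i\le d}\|X^pe_i\|^2\le d(\epsilon/6)^{2p}.$$
Markov's inequality bounds the failure probability by $d9^{-p}\le\delta/2$. ∎

From now on $c_0$ and $C_0$ are fixed. The constants in $\lesssim$ will not depend on $c_1\le1$, which we choose last. Assume that $J\ge1$, since otherwise step 4 of the algorithm is empty.

Run the algorithm on the orthonormal basis $U$. Let $U_j$ be the pool just before the merge in round $j$, and let $N_j$ be its number of rows. Then $N_j/n_j=\sum_{\ell\ge j}|F_\ell|/n_\ell$. The input rows contribute at most $\sum_{i\in I\setminus I_0}2w_i/D\le2$ to this sum. The zero rows contribute at least $1$ and at most $2+\sum_\ell2/n_\ell\le3$. Thus
$$n_j\le N_j\le5n_j.\tag{11}$$
Since $I_J\ne\emptyset$, we have $\nu<\theta_J\le2^{-J}\epsilon^2$. This forces $\epsilon>c_0/\log^2(2d/\delta)$, and hence $\nu\ge c_0^2/(16d^4)$. Consequently,
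$$J\lesssim\log(2+d),\qquad\log(2N_j)\lesssim\log(2+D).\tag{12}$$
Put $L=\log(16J/\delta)$ and $K=L/\log(2+D)$. By (2), (3) and (12),
$$L\lesssim d,\qquad L\lesssim\epsilon\Gamma\log(2+\epsilon d),\qquad K\lesssim\epsilon\Gamma.\tag{13}$$
In particular, $n_j/(2J)\ge D\Gamma/(c_1J)\ge K+1$ when $c_1$ is small.

**Lemma B.2.** *There is an absolute constant $C_1$ with the following property. Call a row of $U_j$ long if its squared norm exceeds $2C_1\theta_j$. For each $j$, with probability at least $1-e^{-L}$, the squared norms of the long rows sum to at most $2C_1K\theta_j$.*

*Proof.* Condition on all pairings, viewed as pairings of positions. Only the permutations and signs of the lists $F_\ell$ remain random. Each row of $U_j$ is now a signed sum over a fixed set of positions in these lists, which we call its *leaves*. Distinct rows have disjoint sets of leaves. Give a leaf in $F_\ell$ the weight $2^{j-\ell}$. By induction over the rounds, the leaves of each row have total weight $1$.

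Fix a set $Q$ of at most $n_j/(2J)$ row positions. It has at most $2^{\ell-j}|Q|\le|F_\ell|/2$ leaves in $F_\ell$. Reveal its leaves one at a time, finishing each row before starting the next.

Consider a leaf in $F_\ell$, of weight $\omega=2^{j-\ell}$. Let $\xi$ be its signed vector divided by $\sqrt{\theta_j}$. Validity of $w$ gives $\|\xi\|^2\le\omega$. Given the past, $\xi$ is symmetric, and its row is uniform among at least $n_\ell/(2J)$ unused members of $F_\ell$. The outer products of these members sum to at most $\mathrm{Id}$. Thus, conditionally on the past,
$$\mathbb E\,\xi\xi^\top\preceq\beta\omega\,\mathrm{Id},\qquad\beta=\min\{1,2J/D\}.$$

Let $a=\log(e/\beta)$. By (12), $a\gtrsim\log(2+D)$. For all $t\ge0$,
$$1+\beta(\cosh t-1)\le e^{2t^2/a}.$$
Indeed, for $t\ge a/2$ the left side is at most $e^t$. For $t\le a/2$ it is at most $1+\frac12t^2e^{1-a/2}\le1+t^2/a$.

Expanding in even moments now gives
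$$\mathbb Ee^{y^\top\xi}\le1+\beta\big(\cosh(\sqrt\omega\|y\|)-1\big)\le e^{2\omega\|y\|^2/a}$$
for any $y$ determined by the past. Hence, for $0\le\gamma\le a/8$,
$$\mathbb E\exp(\gamma\|y+\xi\|^2)\le\exp\big(\gamma(1+\omega)\|y\|^2+\gamma\omega\big).$$
Iterate this backwards through the leaves of one row, starting from $\gamma=\mu:=a/(8e)$. Their weights sum to $1$, so $\gamma$ never exceeds $e\mu=a/8$, and the row contributes a factor of at most $e^{3\mu}$. Writing $v_i$ for the rows of $U_j$, we obtain
$$\mathbb E\exp\Big(\frac\mu{\theta_j}\sum_{i\in Q}\|v_i\|^2\Big)\le e^{3\mu|Q|}.$$

Apply Markov's inequality with failure probability $(2N_j)^{-|Q|}e^{-L}$, and take a union bound. With probability at least $1-e^{-L}$, every nonempty $Q$ of size at most $n_j/(2J)$ satisfies
$$\frac1{\theta_j}\sum_{i\in Q}\|v_i\|^2\le3|Q|+\frac{|Q|\log(2N_j)+L}\mu\le C_1(|Q|+K),$$
where the last step uses (12). If all rows of such a $Q$ are long, this implies $|Q|<K$. Sets of size $\lceil K\rceil$ are allowed, so there are fewer than $K$ long rows. Taking $Q$ to be all of them proves the lemma. ∎

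*Proof of Theorem 3.1.* **Size.** Each input row enters exactly one output row, with coefficient $\pm1$. The rows in $I$ therefore occupy at most $|I|$ rows of the sketch, which gives the second bound. For the first, $|I_0|=O(\sum_i\min\{1,\Gamma w_i\})$. By (11), step 4 returns $N_1/2=O(D\Gamma)$ rows. Since $\Gamma w_i\le1$ on $I\setminus I_0$, we have $D\Gamma\le d\Gamma+\sum_i\min\{1,\Gamma w_i\}$.

**Distortion.** The three blocks of $S$ act on disjoint sets of input rows, so their Gram errors add. The rows in $I_0$ cause no error. By Lemma B.1, the rows outside $I$ cause error at most $\epsilon/2$, except with probability $\delta/2$.

Let $M_j$ be the pairing matrix of round $j$, and let $X_j=U_j^\top M_jU_j$. The error of step 4 is $\sum_jX_j$, and
$$U_j^\top U_j=\sum_{\ell\ge j}\sum_{i\in I_\ell}u_iu_i^\top+\sum_{\ell>j}X_\ell.\tag{14}$$

Let $V_j$ be $U_j$ with its long rows set to zero. The difference $X_j-V_j^\top M_jV_j$ is a sum over the edges that touch a long row. Each such edge contributes a matrix of norm at most twice the squared norm of its longer row. On the event of Lemma B.2, (13) therefore gives
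$$\|X_j-V_j^\top M_jV_j\|\le4C_1K\theta_j\lesssim c_12^{-j}\epsilon.\tag{15}$$

The matrix $M_j$ is independent of $U_j$. Condition on a value of $U_j$ with $\|U_j\|^2\le2$. Apply Lemma 3.3 to $V_j/\sqrt2$ with $\eta^2=C_2\theta_j$, for an absolute constant $C_2\ge\max\{1,C_1\}$. By (11) and (13), $\Delta\ge C_2D\ge\max\{d,L\}$ when $C_2$ is large, and $\eta<1$ when $c_1$ is small. Except with conditional probability $7e^{-L}$,
$$\|V_j^\top M_jV_j\|\lesssim\sqrt{\theta_j}+\frac{\theta_jL}{\log(2+d\sqrt{\theta_j})}\le\sqrt{c_12^{-j}}\left(\frac1{\sqrt\Gamma}+\frac L{\Gamma\log(2+d/\sqrt\Gamma)}\right),\tag{16}$$
where the second inequality uses (3).

Since $\log(1/\delta)\le d$, we have $d^2/\Gamma\ge(\epsilon d)^2/(1+2\epsilon d)$. It follows that $\log(2+d/\sqrt\Gamma)\gtrsim\log(2+\epsilon d)$. By (13), the expression in parentheses in (16) is $O(\epsilon)$.

Combine (15) and (16), and choose $c_1$ small enough. Outside an event of probability $8Je^{-L}=\delta/2$, the following holds for every $j$:
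$$\|U_j\|^2\le2\quad\Longrightarrow\quad\|X_j\|\le2^{-j/2}\epsilon/5.$$
Since $\sum_{j\ge1}2^{-j/2}<5/2$, downward induction using (14) shows that $\|U_j\|^2\le1+\epsilon/2$ for all $j$. Hence $\sum_j\|X_j\|\le\epsilon/2$, which completes the proof. ∎

## C Proof of Theorem 3.4

We prove the two terms separately. The first is the bound of [NN14] for oblivious embeddings, which we need for matrices with nearly equal scores. The second comes from forcing collisions, as in the lower bounds for Count-Sketch in [FKL18].

**The instance.** Let $k\ge3$, $n=dk$ and $w_i=3/k$. Partition $[n]$ into blocks $B_1,\dots,B_d$ of size $k$. With independent uniform signs $\sigma_i,\sigma_i'$, set
$$\xi_i=\cos(\pi/12)\,\sigma_i+\sin(\pi/12)\,\sigma_i',\qquad\text{so that}\qquad\xi_i^2=1+\tfrac12\sigma_i\sigma_i'\in\{\tfrac12,\tfrac32\}.$$
Let column $a$ of $A$ be $\sum_{i\in B_a}\xi_ie_i$. The columns are orthogonal, and all leverage scores lie in $[1/(3k),3/k]$.

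The partition may be fixed or random. In either case, averaging gives a fixed $S$ that fails with probability at most $\delta$ over $A$. Put $H=S^\top S-\mathrm{Id}$. Whenever $S$ succeeds,
$$\|A^\top HA\|\le\tfrac32\epsilon k.\tag{17}$$

**The first term.** Take $k=\lceil\epsilon^{-2}\rceil$ and any fixed partition. Let $F=\|A^\top HA\|_F^2$. The variables $1$, $\sigma_i\sigma_i'$ and $\xi_i\xi_j$ for $i<j$ are orthonormal. Therefore
$$\mathbb EF\ge\sum_a\Big(\sum_{i\in B_a}H_{ii}\Big)^2+\frac14\sum_iH_{ii}^2+\sum_{i\ne j}H_{ij}^2\ge\frac{(\mathrm{tr}\,H)^2}d+\frac14\|H\|_F^2.$$
Each entry of $A^\top HA$ has degree at most $2$ in the signs. The fourth moment bound and Minkowski's inequality give $\mathbb EF^2\le81(\mathbb EF)^2$. By the Paley–Zygmund inequality, $F\ge\mathbb EF/2$ with probability at least $1/324>\delta$. This event meets the event (17), so $\mathbb EF\le\frac92d\epsilon^2k^2$.

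It follows that $|\mathrm{tr}\,H|\le n/2$ and $\|H\|_F\le\sqrt{18}\,\epsilon n/\sqrt d$. Since $S^\top S$ has rank at most $m$,
$$\frac n{2\sqrt m}\le\frac{\mathrm{tr}(S^\top S)}{\sqrt m}\le\|S^\top S\|_F\le\sqrt n+\|H\|_F\le(1+\sqrt{18})\frac{\epsilon n}{\sqrt d}.$$
Thus $m\ge d/(121\epsilon^2)$.

**The second term.** Take
$$k=\left\lfloor\frac{\log(1/\delta)}{5\epsilon\log(4096\epsilon d)}\right\rfloor.$$
We may assume that $\epsilon d\ge1$ and $\epsilon k\ge1$. Otherwise $\Gamma=O(\epsilon^{-2})$, using $\log(1/\delta)\le d$, and the first term suffices. Choose the partition uniformly at random, and suppose that $m+1\le n/2$.

Put the columns of $S$ of squared norm at most $1/2$ into one group. Group the other columns by the row of their nonzero entry. There are at most $m+1$ groups, so we can fix $P=\lceil n/4\rceil$ disjoint pairs of indices, each within a group. For such a pair, let
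$$q_{ij}=H_{ii}\xi_i^2+H_{jj}\xi_j^2+2H_{ij}\xi_i\xi_j.$$
The largest and smallest values of $q_{ij}$ differ by at least $1$:

- In the group of small columns, $H_{ii},H_{jj}\le-1/2$. The average of $q_{ij}$ over the sign of $\xi_j$ drops by at least $1$ when both squares move from $1/2$ to $3/2$.
- In any other group, $|H_{ij}|>1/2$. Negating $\xi_j$ changes $q_{ij}$ by at least $1$.

Let $t=\lfloor3\epsilon k\rfloor+1\le4\epsilon k\le k/4$. Suppose that $B_1$ contains $t$ of the pairs, and fix all $\xi_i$ outside these $t$ pairs. Average $(A^\top HA)_{11}$ over negating both variables of a pair, independently for each pair. The result is a constant plus the sum of the $t$ terms $q_{ij}$, so its extreme values differ by at least $t>3\epsilon k$. Hence at least one of the $16^t$ settings of these variables violates (17).

Let $Y$ be the number of pairs contained in $B_1$. Then
$$\mathbb E\binom Yt\ge\Big(\frac Pt\Big)^t\Big(\frac{k-2t}n\Big)^{2t}\ge\Big(\frac k{16td}\Big)^t\ge(64\epsilon d)^{-t}.$$
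Let $\mathbb E^*$ denote expectation under the law reweighted by $\binom Yt$. This law picks $t$ pairs uniformly and conditions $B_1$ to contain them. Therefore
$$\mathbb E^*Y\le t+P(k/n)^2\le t+k/d\le2t.$$
Since $\binom Yt\le2^Y$, Jensen's inequality gives
$$\Pr[Y\ge t]=\mathbb E\binom Yt\cdot\mathbb E^*\left[\binom Yt^{-1}\right]\ge(256\epsilon d)^{-t}.$$
So $S$ fails with probability at least $(4096\epsilon d)^{-t}\ge\delta^{4/5}>\delta$, a contradiction. We conclude that
$$m>\frac n2-1=\Omega\left(\frac{d\log(1/\delta)}{\epsilon\log(2+\epsilon d)}\right).$$
Choosing the instance that gives the larger of the two bounds proves the theorem. ∎
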